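\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\hL}{\hat{\mathcal L}_\tau}
\newcommand{\cE}{\mathcal E}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{Iteratively Reweighted Huber Regression:\\ Optimal Rates at Every Signal Strength, With or Without a Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of sparse linear regression depends on signal strength when the noise is asymmetric, heteroscedastic and has only a $q$-th moment, $1<q\le 2$. With $n$ observations, dimension $d$ and sparsity $s$, iteratively reweighted $\ell_1$-penalized Huber regression, suitably calibrated, has error of order $\{(s+k\log(ed/k)+t)/n\}^{1-1/q}$ with probability $1-e^{-t}$. Here $k$ is an explicit count of weak coefficients. We prove a matching lower bound for every sub-exponential design. For $q=2$ this improves the rate, the beta-min condition and the sample size in the weak oracle theorem of Pan, Sun and Zhou. For $q<2$ the optimal error passes from the worst-case rate to the oracle rate along a power law, and the oracle rate is reached at signal strengths that can be polynomially smaller than variable selection requires. The estimator adapts to the sparsity, the signal strength and the confidence level. A variant also adapts to $q$ and to the noise scale.
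\end{abstract}

\section{Introduction}

Let $(y_1,x_1),\dots,(y_n,x_n)$ be independent copies of a pair $(y,x)\in\R\times\R^d$ with
\begin{equation}\label{model}
y=x^\T\beta^*+\varepsilon,\qquad \E(\varepsilon\mid x)=0,\qquad \E(|\varepsilon|^q\mid x)\le\sigma^q ,
\end{equation}
where $1<q\le2$ and $\beta^*$ has support $S$ of size $s\ge1$. The law of $\varepsilon$ may be skewed and may change with $x$. We write $\alpha=1-1/q$. An oracle who knows $S$ can estimate $\beta^*$ to within a multiple of $\sigma\{(s+t)/n\}^{\alpha}$ with probability $1-e^{-t}$, and no better \cite{SZF,TLSJ}. We ask how much is lost when $S$ is unknown, as a function of the sizes of the nonzero coefficients.

For $q=2$, Pan, Sun and Zhou \cite{PSZ} combined a sequence of reweighted $\ell_1$-penalties with the Huber loss
\[
\ell_\tau(u)=\tfrac12u^2 I(|u|\le\tau)+(\tau|u|-\tfrac12\tau^2)I(|u|>\tau).
\]
The table compares their weak oracle theorem for asymmetric noise with Corollary~\ref{cor:oracle} below. Both concern sub-exponential designs and hold with probability $1-O(e^{-t})$. Constants are omitted, $L=\log(ed/s)$ and $M=s+t+\log(ed)$.

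\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & \cite{PSZ}, $q=2$ & here, $q=2$ & here, $1<q\le2$\\ \hline
$\ell_2$-error & $\sigma\sqrt{(s+\log d+t)/n}$ & $\sigma\sqrt{(s+t)/n}$ & $\sigma\{(s+t)/n\}^\alpha$\\
smallest signal & $\sigma\sqrt{(\log d+t)/n}$ & $\sigma\sqrt{L/n}$ & $\sigma(M/n)^\alpha\sqrt{L/M}$\\
sample size & $s\log d+t$ & $sL+t$ & $sL+t$\\
convex programs & $\log(\log d+t)$ & $\log(2L)$ & $\log(2L)$
\end{tabular}
\end{center}

Our main result needs no beta-min condition. It bounds the error at every $\beta^*$ in terms of an effective dimension (Theorems~\ref{thm:level} and~\ref{thm:main}). Theorem~\ref{thm:lower} shows that this bound is optimal among vectors whose signals are at least as strong, up to constant factors in the error and in the signal strength. In particular, the signal condition in the table cannot be weakened.

Infinite variance changes the form of the answer. We show that $k$ coefficients can escape detection together only when they are below the order of
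\[
\sigma k^{-1/2}\{k\log(ed/k)/n\}^{\alpha}.
\]
For $q=2$ this level hardly depends on $k$. For $q<2$ it decreases polynomially in $k$. Variable selection fails as soon as one coefficient is hidden, whereas the oracle rate survives the loss of about $s/L$ of them. When $q<2$, the two tasks therefore have polynomially different thresholds.

\subsection{Related literature}

\noindent{\sc Heavy-tailed regression}: Huber regression with a diverging parameter $\tau$ follows an idea of Catoni \cite{Cat} and was developed in \cite{FLW,SZF}. Under a $q$-th moment, \cite{SZF} bounds the error of the Huber-Lasso by $\sigma\sqrt s\{\log(d)/n\}^\alpha$. For $q<2$ this exceeds our bound even when all signals are weak. There is no conflict with the lower bound in \cite{SZF}, which carries a design-dependent factor; see the discussion in \cite{TLSJ}. Tajdini et al.\ \cite{TLSJ} obtain the optimal rate without sparsity, under four moments of the design and with $(q,\sigma)$ unknown. Sparse models are treated in \cite{MNW} under contamination and in \cite{ZZZW} under heavy-tailed designs. These works address worst-case rates, and the gain from strong signals is not their subject.

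\medskip
\noindent{\sc Folded concave regularization}: Reweighting is the local linear approximation \cite{ZL} of a concave penalty \cite{FL}. The contraction argument that we use goes back to \cite{Zh,FLSZ}, and \cite{PSZ} carried it over to the Huber loss. Loh \cite{Loh} proves oracle properties for robust stationary points. These analyses take the penalty level above the sup-norm of the score. Smaller levels, justified by sorting the score, appear for least squares in \cite{SZ,BLT}. We borrow that device.

\medskip
\noindent{\sc Rates that depend on signal strength}: For light-tailed noise, Ndaoud \cite{Nd1,Nd2} located the transition to the oracle rate at $\sigma\sqrt{2\log(ed/s)/n}$ and attained it by iterative hard thresholding. Feng and Zhang \cite{FZ} proved bounds for sorted concave penalties that improve with the number of strong coefficients. These are the closest precedents for our formulation. For $q=2$ we recover rates of this kind from a variance bound alone. We know of no earlier counterpart for $q<2$.

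\medskip
We do not revisit the strong oracle theorem of \cite{PSZ}, which concerns exact agreement with the oracle estimator. By Theorem~\ref{thm:lower}, the support cannot be recovered in part of the range that we cover.

\subsection{Notation}
For $J\subseteq[d]=\{1,\dots,d\}$, the vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. The symbol $\circ$ is the entrywise product. The nonzero entries of an $s$-sparse vector are listed by \emph{increasing} magnitude as $|\beta|_{(1)}\le\dots\le|\beta|_{(s)}$. Put $h(0)=0$ and
\[
h(k)=k\{1+\log_+(d/k)\},\quad r_m=\sigma\Big(\frac mn\Big)^{\alpha},\quad \tau_m=\sigma\Big(\frac nm\Big)^{1/q},\quad \theta_k=\frac{r_{h(k)}}{\sqrt k}.
\]
Thus $h(1)=\log(ed)$, $h(s)=sL$ and $r_m=\tau_m m/n$. Finally, $\psi_\tau=\ell_\tau'$ and $\hL(\beta)=n^{-1}\sum_i\ell_\tau(y_i-x_i^\T\beta)$.

\section{Reweighted Huber $M$-estimation}

\subsection{Iteratively reweighted $\ell_1$-penalized Huber regression}

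\begin{cond}\label{c:design}
For some $K\ge1$, $\PP(|u^\T x|\ge Kz)\le2e^{-z}$ for all unit vectors $u$ and all $z\ge0$. The eigenvalues of $\Sigma=\E(xx^\T)$ are at least $\rho>0$.
\end{cond}

\begin{cond}\label{c:pen}
The penalty derivative $p':[0,\infty)\to[0,1]$ is nonincreasing, with $p'(0)=1$, $p'(\gamma_0)\ge1/2$ and $p'(\gamma_1)=0$ for some $0<\gamma_0<\gamma_1$.
\end{cond}

The SCAD, MC+ and capped-$\ell_1$ penalties qualify. Unlike \cite{PSZ}, we impose no relation between $\gamma_0$ and $\rho$. Model \eqref{model} and both conditions are in force throughout. Constants denoted by $C,C_0,C_1,\dots$ depend only on $(K,\rho,\gamma_0,\gamma_1)$, which we treat as known. We fix the following values, without trying to optimize them:
\[
\kappa=\frac\rho2,\qquad b=\frac{20K^2}{\sqrt\rho},\qquad \eta=\frac{\min(1,\kappa\gamma_0)}4,\qquad A=\frac{35K}{\eta},\qquad \gamma=\gamma_1+\frac{14}\kappa .
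\]

Given $(\tau,\lambda,\epsilon)$, the algorithm of \cite{PSZ} starts from $\tilde\beta^{(0)}=0$. At stage $\ell\ge1$ it computes an $\epsilon$-optimal solution $\tilde\beta^{(\ell)}$ of
\begin{equation}\label{alg}
\min_\beta\ \hL(\beta)+\|w^{(\ell)}\circ\beta\|_1,\qquad w^{(\ell)}_j=\lambda\, p'\big(|\tilde\beta_j^{(\ell-1)}|/\lambda\big).
\end{equation}
This means that $\|\nabla\hL(\tilde\beta^{(\ell)})+w^{(\ell)}\circ\xi\|_\infty\le\epsilon$ for some $\xi\in\partial\|\tilde\beta^{(\ell)}\|_1$. We index the tuning by a trial dimension $m$.

\begin{definition}[Level-$m$ estimator]\label{def:level}
For $m\ge h(1)$ and $\tau>0$, let $k$ be the largest integer with $h(k)\le m$. Set
\[
r=\tau m/n,\qquad \lambda=Ar/\sqrt k,\qquad \epsilon=r/\sqrt m,\qquad T=\lceil\log_2(2m/k)\rceil ,
\]
and let $\hat\beta_m=\tilde\beta^{(T)}$.

For $1\le m<h(1)$, first compute $\hat\beta_{h(1)}$ with a Huber parameter $\tau'$, and call its penalty level $\lambda'$. Let $\hat S$ be the set of its coordinates that exceed $7\lambda'/\kappa$ in magnitude. Then refit: $\hat\beta_m$ is any vector supported in $\hat S$ with $\|\nabla\hL(\hat\beta_m)_{\hat S}\|_\infty\le r/\sqrt m$, where again $r=\tau m/n$.

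The estimator is \emph{calibrated} if $\tau\in[\tau_m,2\tau_m]$ and, in the second case, $\tau'\in[\tau_{h(1)},2\tau_{h(1)}]$.
\end{definition}

\subsection{Deterministic analysis}

Write $G(\Delta)=\langle\nabla\hL(\beta^*+\Delta)-\nabla\hL(\beta^*),\Delta\rangle$, which is nonnegative by convexity. We use two events. The first expresses restricted curvature:
\[
\cE_1(D)=\Big\{G(\Delta)\ge\kappa\|\Delta\|_2\min\big(\|\Delta\|_2,\tfrac{\tau}{2b}\big)\ \text{ whenever }\|\Delta\|_1\le\sqrt D\|\Delta\|_2\Big\}.
\]
The second, $\cE_2(k,r)$, is the event that the score can be split as
\[
\nabla\hL(\beta^*)=u+v,\qquad \|u\|_2\le34Kr,\qquad v_S=0,\qquad \sqrt k\,\|v\|_\infty\le34Kr .
\]
The penalty has to dominate only $v$. The vector $u$ will hold the truncation bias, the score on $S$ and its $k$ largest random coordinates. Its entries may be much larger than $\lambda$.

\begin{proposition}\label{p:det}
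Let $k\ge1$, $\bar s=\max(s,k)$, $\lambda=Ar/\sqrt k$, $\epsilon\le r/\sqrt{\bar s}$ and $\tau\ge4b\lambda\sqrt{\bar s}/\kappa$. Put $D=\lceil\{6+4/(\kappa\gamma_0)\}^2\rceil\bar s$ and $N=|\{j\in S:|\beta_j^*|<\gamma\lambda\}|$. On $\cE_1(D)\cap\cE_2(k,r)$,
\[
\|\tilde\beta^{(\ell)}-\beta^*\|_2\le\frac\lambda\kappa\Big(\frac{\sqrt k}2+2\sqrt N+2^{2-\ell}\sqrt{\bar s}\Big)\qquad\text{for all }\ell\ge1 .
\]
\end{proposition}

The three terms come from the score, from shrinkage of the weak coefficients and from the initial Lasso step. The second is harmless as long as $N\le k$.

\subsection{Random analysis}

\begin{proposition}\label{p:rsc}
There is a constant $C_0$ such that the following holds for every integer $D\ge1$ with $n\ge C_0h(D)$. With probability at least $1-e^{-n/C_0}$, the event $\cE_1(D)$ occurs for all $\tau\ge16\sigma$ simultaneously.
\end{proposition}

\begin{proposition}\label{p:score}
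If $k\ge0$ is an integer, $m\ge\max\{s,h(k)\}$ and $\tau\ge\tau_m$, then $\cE_2(k,\tau m/n)$ has probability at least $1-e^{-3m}$.
\end{proposition}

The requirement $N\le k$ suggests the following measure of difficulty.

\begin{definition}[Effective dimension]
For $c>0$ and a vector $\beta$ with $s$ nonzero entries, let
\[
k_c(\beta)=\max\{k\in[s]:|\beta|_{(k)}<c\,\theta_k\},\qquad m_c(\beta)=s+h(k_c(\beta)),
\]
where $\max\emptyset=0$.
\end{definition}

So $k_c(\beta)$ is the largest $k$ for which at least $k$ nonzero coefficients are smaller than $c\theta_k$. We always have $s\le m_c(\beta)\le2h(s)$.

\begin{theorem}\label{thm:level}
Let $C_1=3A\gamma$ and $C_3=13A/\kappa$. There is a constant $C_2$ such that, if $m\ge m_{C_1}(\beta^*)$ and $n\ge C_2\max\{m,h(s)\}$, a calibrated level-$m$ estimator satisfies
\[
\|\hat\beta_m-\beta^*\|_2\le C_3r_m
\]
with probability at least $1-e^{-m}$. It solves at most $5+\log_2L$ convex programs.
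\end{theorem}

The level can be chosen by Lepski's method \cite{Lep}. Let $\mathcal M$ consist of the powers of two in $[1,n/C_2]$. Compute a calibrated $\hat\beta_m$ for each $m\in\mathcal M$, and put $\hat\beta=\hat\beta_{\hat m}$ with
\[
\hat m=\min\big\{m\in\mathcal M:\ \|\hat\beta_m-\hat\beta_{m'}\|_2\le2C_3r_{m'}\text{ for all }m'\in\mathcal M,\ m'\ge m\big\}.
\]
This estimator uses neither $s$, nor $t$, nor any information about the size of the coefficients.

\begin{theorem}\label{thm:main}
For every $\beta^*$ and every $t\ge0$ such that $n\ge2C_2\{2h(s)+t\}$, with probability at least $1-e^{-t}$,
\[
\|\hat\beta-\beta^*\|_2\le5C_3\,\sigma\Big\{\frac{s+h(k_{C_1}(\beta^*))+t}{n}\Big\}^{1-1/q}.
\]
\end{theorem}

\begin{corollary}[Oracle rate]\label{cor:oracle}
Let $n\ge2C_2\{2h(s)+t\}$ and define
\[
a^*=\sigma(M/n)^\alpha\sqrt{L/M},\qquad M=s+t+\log(ed),\quad L=\log(ed/s).
\]
If $\min_{j\in S}|\beta_j^*|\ge2C_1a^*$, then each of $\hat\beta$ and the calibrated estimator $\hat\beta_{2(s+t)}$ has $\ell_2$-error at most $C\sigma\{(s+t)/n\}^\alpha$ with probability at least $1-e^{-t}$.
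\end{corollary}

\begin{remark}
When $2(s+t)\ge\log(ed)$, the estimator $\hat\beta_{2(s+t)}$ is that of \cite{PSZ} with different tuning. Otherwise one refit is added. For $q=2$ we have $a^*=\sigma\sqrt{L/n}$, so higher confidence does not call for stronger signals. An $\ell_1$-bound follows by keeping the $s$ largest entries of the estimator. This at most doubles the $\ell_2$-error and leaves a $2s$-sparse error vector, whose $\ell_1$-norm is then at most $C\sqrt s\,\sigma\{(s+t)/n\}^\alpha$.
\end{remark}

\subsection{Lower bounds}

For a vector $\beta^\circ$ with $s$ nonzero entries, consider all signals that are at least as strong:
\[
\Omega(\beta^\circ)=\{\beta:\|\beta\|_0=s,\ |\beta|_{(j)}\ge|\beta^\circ|_{(j)}\text{ for all }j\in[s]\}.
\]
We write $\Omega(s,a)$ when all nonzero entries of $\beta^\circ$ equal $a$. On $\Omega(\beta^\circ)$ we have $m_{C_1}(\beta)\le m_{C_1}(\beta^\circ)$, so the bound of Theorem~\ref{thm:main} at $\beta^\circ$ holds over the whole class.

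\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $(K,q)$, with the following property. Fix any design law satisfying Condition~\ref{c:design}, any $\beta^\circ$ with $s\ge1$ nonzero entries, any $t\ge1$ and any $n\ge\max\{h(s),t\}$. For every estimator $\bar\beta$ there is a distribution \eqref{model} with $\beta^*\in\Omega(\beta^\circ)$ under which
\[
\PP\Big[\|\bar\beta-\beta^*\|_2\ge c\,\sigma\Big\{\frac{s+h(k_c(\beta^\circ))+t}{n}\Big\}^{1-1/q}\Big]>e^{-t}.
\]
If moreover $d\ge\max(2s,1000)$ and $|\beta^\circ|_{(1)}<c\theta_1$, then every estimator of the support errs with probability at least $1/2$ under some such distribution.
\end{theorem}

Since $k_c(\beta)=k_{C_1}(C_1\beta/c)$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a constant factor and a constant rescaling of the signal. The lower bound uses noise whose law depends on $x$. It makes no claim about the submodels with independent or symmetric noise.

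\begin{corollary}[The beta-min condition is necessary]\label{cor:nec}
In the setting of Theorem~\ref{thm:lower}, let $H\ge1$ and $0<a<c(2H)^{-1/2}a^*$. The lower bound over $\Omega(s,a)$ is then at least $c\sigma[\min\{HM,sL\}/n]^\alpha$.
\end{corollary}

Hence the oracle rate is unattainable if $a/a^*\to0$ and $s+t=o(sL)$. The second condition says only that the oracle rate is faster than the worst-case rate.

\begin{remark}[The transition for $q<2$]
Let $q<2$, $\log d\le s\le\sqrt d$, $1\le t\le s$ and $n\ge Cs\log d$. Then $h(k)\asymp k\log d$ on $[s]$. Solving $a\asymp\theta_k$ for $k$ in Theorems~\ref{thm:main} and~\ref{thm:lower} shows that the optimal error over $\Omega(s,a)$ is, up to constants that also depend on $q$,
\[
\begin{cases}
\sigma(s\log d/n)^{1-1/q}, & a\lesssim\theta_s,\\[3pt]
\sigma\{\sigma^2\log d/(na^2)\}^{(q-1)/(2-q)}, & \theta_s\lesssim a\lesssim a^*,\\[3pt]
\sigma(s/n)^{1-1/q}, & a\gtrsim a^*.
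\end{cases}
\]
The middle exponent diverges as $q\uparrow2$, in line with the abrupt transition known for Gaussian noise \cite{Nd1}. Variable selection requires $a\gtrsim\theta_1$, and
\[
a^*/\theta_1\asymp(\log d/s)^{1/q-1/2}.
\]
Between these two levels the oracle rate is attained, although no procedure can reliably identify the support.
\end{remark}

\section{Extension to Unknown Moment Order and Scale}

The calibration above uses $(q,\sigma)$. We now remove this dependence. As in \cite{TLSJ}, we start from a least absolute deviations fit and a residual quantile. Here they serve only to locate a grid, from which a median-of-means tournament \cite{LM} selects. Suppose that we have three independent samples of size $n$. Fix $t\ge1$ and put $\bar t=\lceil t\rceil+2$.

\begin{enumerate}
\item Let $D_0$ be the largest integer with $C_0h(D_0)\le n$, and let $\lambda_0=\rho/(4b\sqrt{D_0})$. On the first sample compute a minimizer $\check\beta$ of $n^{-1}\sum_i|y_i-x_i^\T\beta|+\lambda_0\|\beta\|_1$.
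\item Let $\hat Q$ be the $\bar t$-th largest absolute residual of $\check\beta$ on the second sample. The candidate set $\mathcal C$ consists of $\check\beta$ and the level-$m$ estimators computed on the first sample, where $m\in[1,n]$ and $\tau,\tau'\in[\hat Q/n^2,2n^2\hat Q]$ range over integer powers of two.
\item Let $V$ be the smallest odd integer with $V\ge8(\bar t+\log|\mathcal C|)$. Form $V$ disjoint blocks of size $\lfloor n/V\rfloor$ from the third sample. Say that $\beta'$ \emph{beats} $\beta$ if its residual sum of squares is no larger on more than half of the blocks. Let $\hat\beta^{\rm ad}$ minimize, over $\mathcal C$,
\[
R(\beta)=\max\{\|\beta'-\beta\|_2:\ \beta'\in\mathcal C\text{ beats }\beta\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:adapt}
If $n\ge C\{h(s)+t\}$, then for every $q\in(1,2]$ and $\sigma>0$ for which \eqref{model} holds, with probability at least $1-e^{-t}$,
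\[
\|\hat\beta^{\rm ad}-\beta^*\|_2\le C\sigma\Big\{\frac{m_{C_1}(\beta^*)+t+\log\log n}{n}\Big\}^{1-1/q}.
\]
\end{theorem}

Thus the rate of Theorem~\ref{thm:main} is retained whenever $s+t\ge\log\log n$. The number of convex programs is polylogarithmic in $(n,d)$.

\appendix
\section{Preliminaries}

The function $h$ is increasing, $h(k)\ge k$, and $h(k)/k$ is nonincreasing. In particular $h$ is subadditive. There are at most $e^{h(k)}$ subsets of $[d]$ of size $\min(k,d)$. We also have
\begin{equation}\label{hfact}
h(k)\ge s\quad\Longrightarrow\quad h(k)\le2Lk .
\end{equation}
This is clear for $k\ge s$. For $k<s$ it follows from $h(k)=kL+k\log(s/k)\le kL+s/e\le kL+h(k)/e$.

Integrating the tail bound in Condition~\ref{c:design} gives
\begin{equation}\label{mom}
\E|u^\T x|^j\le2\,\Gamma(j+1)K^j\qquad(\|u\|_2\le1,\ j>0).
\end{equation}
Since $\min(|z|,b)^2\ge z^2-z^4/b^2$, every unit vector $u$ satisfies
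\begin{equation}\label{trunc}
\E\min(|u^\T x|,b)^2\ge\rho-48K^4/b^2\ge7\rho/8 .
\end{equation}
Let $\chi=I(|\varepsilon|\le8\sigma)$. By Markov's inequality, $\E(\chi\mid x)\ge7/8$. Recall also that the unit sphere of $\R^J$ has a $1/2$-net with at most $5^{|J|}$ points, and that $\|z_J\|_2$ is at most twice the maximum of $u^\T z$ over this net.

\begin{lemma}\label{l:unif}
Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $(x_i,\zeta_i)$ be i.i.d.\ with $|\zeta_i|\le1$. There is $C_0=C_0(K,\rho)$ such that, for every integer $D\ge1$ with $n\ge C_0h(D)$, with probability at least $1-e^{-n/C_0}$,
\[
W:=\sup_{\|u\|_2\le1,\ \|u\|_1\le\sqrt D}\Big|\avg\zeta_if(x_i^\T u)-\E\zeta f(x^\T u)\Big|\le\omega:=\frac{\rho}{8b}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_ie_ix_i$, where the $e_i$ are independent random signs. Let $J$ index the $\min(D,d)$ largest entries of $Z$ in magnitude. For $u$ as in the supremum,
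\[
|u^\T Z|\le\|Z_J\|_2+\sqrt D\|Z_{J^c}\|_\infty\le2\|Z_J\|_2\le4\max_{u'\in\mathcal N}u'^\T Z .
\]
Here $\mathcal N$ is the union of the nets over all sets of size $|J|$, so $|\mathcal N|\le e^{3h(D)}$. Apply symmetrization and the contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{LT} with an exponential as the convex function. Each costs a factor of two in the exponent, so
\[
\E e^{\vartheta nW/16}\le\sum_{u\in\mathcal N}\E e^{\vartheta u^\T Z}\qquad(\vartheta>0).
\]
For $\vartheta K\le1/2$, \eqref{mom} gives $\E e^{\vartheta e_1u^\T x_1}\le1+2\sum_{j\ge1}(\vartheta K)^{2j}\le e^{4\vartheta^2K^2}$. Take $\vartheta=\min\{1/(2K),\omega/(128K^2)\}$. Markov's inequality yields $\PP(W>\omega)\le\exp\{3h(D)-n\vartheta\omega/32\}$, and the claim follows.
\end{proof}

The next lemma supplies the noise for the lower bounds. The response is usually zero, and its mean is carried by rare large values. Their size varies with the mean, which lets us respect the conditional moment bound for unbounded designs.

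\begin{lemma}\label{l:noise}
Let $\nu=1/\alpha$ and $\bar\mu=\min(|\mu|,1)$. There are laws $(Q_\mu)_{\mu\in\R}$ such that $Y\sim Q_\mu$ satisfies
\[
\E Y=\mu,\qquad \E|Y-\mu|^q\le3^q,\qquad \PP(Y\ne0)=\bar\mu^{\nu}.
\]
Moreover, there is $\Lambda=\Lambda(K,q)\ge1$ with the following property. For each $r>0$ with $r^\nu\le1/2$ there is a law $\bar Q$ such that, whenever $\|\delta\|_2\le r$,
\[
\E\,{\rm KL}(Q_{x^\T\delta}\,\|\,\bar Q)\le\Lambda r^\nu,\qquad \E\,Q_{x^\T\delta}(\R\setminus\{0\})\le\Lambda r^\nu .
\]
\end{lemma}

\begin{proof}
Let $Y=0$ with probability $1-\bar\mu^\nu$. Otherwise let $Y$ be uniform on the interval with centre $\mu\bar\mu^{-\nu}$ and half-length $\bar\mu^{1-\nu}$. Then $\E Y=\mu$. Also $\E|Y|=|\mu|$, because $Y$ never has the sign opposite to that of $\mu$. If $|\mu|>1$, then $|Y-\mu|\le1$. If $|\mu|\le1$, then $\E|Y|^q\le2^q$ because $q(\nu-1)=\nu$. This proves the moment bound.

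Let $\bar Q$ have mass $1-r^\nu$ at zero and density $\frac12r^{2\nu-1}\exp(-r^{\nu-1}|y|)$ elsewhere. The continuous part of $Q_\mu$ has density $\frac12\bar\mu^{2\nu-1}$ on its interval. With $z=|\mu|/r$,
\begin{align*}
{\rm KL}(Q_\mu\|\bar Q)&=(1-\bar\mu^\nu)\log\frac{1-\bar\mu^\nu}{1-r^\nu}+(2\nu-1)\bar\mu^\nu\log\frac{\bar\mu}r+r^{\nu-1}|\mu|\\
&\le r^\nu(2+2\nu z^{\nu+1}+z).
\end{align*}
Also $\bar\mu^\nu\le r^\nu z^\nu$. Substitute $\mu=x^\T\delta$ and apply \eqref{mom}.
\end{proof}

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{p:det}}

Write $\Delta^{(\ell)}=\tilde\beta^{(\ell)}-\beta^*$. Fix $\ell$, and abbreviate $\Delta=\Delta^{(\ell)}$ and $w=w^{(\ell)}$. Let $z=\nabla\hL(\tilde\beta^{(\ell)})+w\circ\xi$ be the optimality residual, so that $\|z\|_\infty\le\epsilon$. The vectors $u'=u-z_S$ and $v'=v-z_{S^c}$ satisfy
\[
\|u'\|_2\le35Kr=\eta\lambda\sqrt k,\qquad v'_S=0,\qquad\|v'\|_\infty\le\eta\lambda,
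\]
and $G(\Delta)=-\langle u'+v',\Delta\rangle-\langle w\circ\xi,\Delta\rangle$.

Let $F=\{j\notin S:|\tilde\beta_j^{(\ell-1)}|>\gamma_0\lambda\}$ and $E=S\cup F$. Then $w_j\ge\lambda/2$ outside $E$, and $\xi_j\Delta_j=|\Delta_j|$ outside $S$. Since $\eta\le1/4$,
\begin{equation}\label{basic}
0\le G(\Delta)\le B\|\Delta\|_2-\frac\lambda4\|\Delta_{E^c}\|_1,\qquad B=\eta\lambda\big(\sqrt k+\sqrt{|F|}\big)+\|w_S\|_2 .
\end{equation}
Using $\|w_S\|_2\le\lambda\sqrt s$, we deduce that
\begin{equation}\label{cone}
\|\Delta\|_1\le\big(\sqrt{|E|}+4B/\lambda\big)\|\Delta\|_2\le\big(6\sqrt{\bar s}+2\sqrt{|F|}\big)\|\Delta\|_2 .
\end{equation}
The set $F$ is empty for $\ell=1$. For $\ell\ge2$,
\begin{equation}\label{Fbound}
\sqrt{|F|}\le\frac{\|\Delta^{(\ell-1)}\|_2}{\gamma_0\lambda},\qquad\text{so}\qquad \eta\lambda\sqrt{|F|}\le\frac\kappa4\|\Delta^{(\ell-1)}\|_2 .
\end{equation}

We prove by induction that
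\begin{equation}\label{crude}
\|\Delta^{(\ell)}\|_2\le B/\kappa\le2\lambda\sqrt{\bar s}/\kappa .
\end{equation}
If $\ell=1$, or if \eqref{crude} holds at stage $\ell-1$, then $\sqrt{|F|}\le2\sqrt{\bar s}/(\kappa\gamma_0)$. Hence \eqref{cone} gives $\|\Delta\|_1\le\sqrt D\|\Delta\|_2$, and
\[
B\le(\tfrac14+\tfrac12+1)\lambda\sqrt{\bar s}<\kappa\tau/(2b).
\]
By $\cE_1(D)$ and \eqref{basic}, $\kappa\min\{\|\Delta\|_2,\tau/(2b)\}\le B$. The minimum must therefore be $\|\Delta\|_2$, and \eqref{crude} follows.

Now let $\ell\ge2$. Suppose that $|\beta_j^*|\ge\gamma\lambda$ and $w_j>0$. Then $|\tilde\beta_j^{(\ell-1)}|<\gamma_1\lambda$, so $|\Delta_j^{(\ell-1)}|\ge4\lambda/\kappa$ and $w_j\le\lambda\le\kappa|\Delta_j^{(\ell-1)}|/4$. Consequently
\[
\|w_S\|_2\le\lambda\sqrt N+\tfrac\kappa4\|\Delta^{(\ell-1)}\|_2 .
\]
Together with \eqref{Fbound} and \eqref{crude}, this gives
\[
\|\Delta^{(\ell)}\|_2\le\frac\lambda\kappa\Big(\frac{\sqrt k}4+\sqrt N\Big)+\frac12\|\Delta^{(\ell-1)}\|_2 .
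\]
Iterating from the bound \eqref{crude} at $\ell=1$ proves the proposition. \qed

\subsection{Proof of Proposition~\ref{p:rsc}}

With $z_i=x_i^\T\Delta$ we have $G(\Delta)=n^{-1}\sum_i\{\psi_\tau(\varepsilon_i)-\psi_\tau(\varepsilon_i-z_i)\}z_i$. Every summand is nonnegative. If $\chi_i=1$, then $|\varepsilon_i|\le\tau/2$ and the summand is at least $|z_i|\min(|z_i|,\tau/2)$. For $u=\Delta/\|\Delta\|_2$ it follows that
\[
G(\Delta)\ge\|\Delta\|_2\min\Big(\|\Delta\|_2,\frac\tau{2b}\Big)\cdot\avg\chi_i\min(|x_i^\T u|,b)^2 .
\]
The last average does not involve $\tau$. By \eqref{trunc}, its mean is at least $(7/8)^2\rho\ge3\rho/4$. Lemma~\ref{l:unif}, with $\zeta=\chi$ and $f(z)=\min(|z|,b)^2/(2b)$, bounds its deviation by $\rho/4$ uniformly over the cone. The average is thus at least $\kappa$. \qed

\subsection{Proof of Proposition~\ref{p:score}}

Let $r=\tau m/n$ and $\psi=\psi_\tau(\varepsilon)$. Since $(\sigma/\tau)^q\le m/n$ and $\E(\varepsilon\mid x)=0$,
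\[
\E(\psi^2\mid x)\le\sigma^q\tau^{2-q}\le\tau r,\qquad |\E(\psi\mid x)|\le\E\{|\varepsilon|I(|\varepsilon|>\tau)\mid x\}\le\sigma^q\tau^{1-q}\le r .
\]
By \eqref{mom}, $\|\E\psi x\|_2\le2Kr$. For a unit vector $u$ and integers $j\ge2$,
\[
\E|\psi\,u^\T x|^j\le\frac{j!}2(4K^2\tau r)(K\tau)^{j-2}.
\]
Let $g=n^{-1}\sum_i\psi_\tau(\varepsilon_i)x_i-\E\psi x$. Bernstein's inequality \cite[Theorem 2.10]{BLM} shows that, with probability at least $1-e^{-8m}$,
\[
u^\T g\le\sqrt{8K^2\tau r\cdot8m/n}+K\tau\cdot8m/n=16Kr .
\]
Apply this to the nets of all sets $S\cup J$ with $|J|=\min(k,d)$. They contain at most $e^{h(k)}5^{s+k}\le e^{5m}$ points in total. Hence, with probability at least $1-e^{-3m}$, we have $\|g_{S\cup J}\|_2\le32Kr$ for all such $J$.

Let $J$ index the largest entries of $g$ in magnitude. Then $\sqrt k\|g_{J^c}\|_\infty\le\|g_J\|_2$. The required decomposition of the score has $u=-g_{S\cup J}-\E\psi x$ and $v=-g_{(S\cup J)^c}$. \qed

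\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:level}}

\emph{Case $m\ge h(1)$.} Since $h(k+1)>m\ge s$, \eqref{hfact} gives
\begin{equation}\label{mk}
m\le2L(k+1)\le4Lk .
\end{equation}
In particular $T\le4+\log_2L$. We check the hypotheses of the three propositions for large $C_2$.
\begin{itemize}
\item We have $m\ge\bar s$, so $\epsilon\le r/\sqrt{\bar s}$ and $2^{-T}\sqrt{\bar s}\le\sqrt k$.
\item We have $\tau\ge\sigma\sqrt{n/m}\ge16\sigma$ and $h(D)\le C\max\{m,h(s)\}\le n/C_0$.
\item The condition $\tau\ge4b\lambda\sqrt{\bar s}/\kappa$ reads $n\ge(4bA/\kappa)\,m\sqrt{\bar s/k}$. The quantity $m\sqrt{\bar s/k}$ equals $m$ if $k\ge s$. If $k<s$, it is at most $4L\sqrt{sk}\le4h(s)$ by \eqref{mk}.
\end{itemize}
So $\cE_1(D)\cap\cE_2(k,r)$ fails with probability at most $e^{-n/C_0}+e^{-3m}\le2e^{-3m}$.

Next we show that $N\le k$. This is trivial if $k\ge s$. Otherwise, $m\ge m_{C_1}(\beta^*)$ implies $k+1>k_{C_1}(\beta^*)$, and therefore
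\[
|\beta^*|_{(k+1)}\ge C_1\theta_{k+1}\ge\frac{3A\gamma\,r_m}{\sqrt{2k}}\ge\gamma\lambda ,
\]
where we used $h(k+1)>m$ and $r\le2r_m$. Proposition~\ref{p:det} now yields
\begin{equation}\label{final}
\|\hat\beta_m-\beta^*\|_2\le6.5\,\lambda\sqrt k/\kappa\le C_3r_m .
\end{equation}

\emph{Case $m<h(1)$.} Here $k_{C_1}(\beta^*)=0$ and $\lambda'\le2A\theta_1$, so $|\beta^*|_{(1)}\ge C_1\theta_1>14\lambda'/\kappa$. The first case applies at level $h(1)$, where $k=1$. By \eqref{final}, the preliminary fit has error at most $6.5\lambda'/\kappa$. Hence $\hat S=S$.

The vector $\Delta=\hat\beta_m-\beta^*$ is then supported in $S$. On $\cE_2(0,r)$ it satisfies
\[
G(\Delta)\le\big(r\sqrt{s/m}+34Kr\big)\|\Delta\|_2\le35Kr\|\Delta\|_2 .
\]
The curvature event already used holds for all $\tau\ge16\sigma$, and $35Kr<\kappa\tau/(2b)$ for large $C_2$. Thus $\|\Delta\|_2\le35Kr/\kappa\le C_3r_m$.

In both cases the failure probability is at most $3e^{-3m}\le e^{-m}$. \qed

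\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}

Let $m^*$ be the smallest power of two with $m^*\ge m_{C_1}(\beta^*)+t$. The sample size condition ensures that $m^*\in\mathcal M$. By Theorem~\ref{thm:level}, the bound $\|\hat\beta_m-\beta^*\|_2\le C_3r_m$ holds for all $m\ge m^*$ in $\mathcal M$, except with probability $\sum_{m\ge m^*}e^{-m}\le e^{1-m^*}\le e^{-t}$. On this event $\hat m\le m^*$, so
\[
\|\hat\beta-\beta^*\|_2\le\|\hat\beta_{\hat m}-\hat\beta_{m^*}\|_2+C_3r_{m^*}\le3C_3r_{m^*}.
\]
Since $m^*\le2\{m_{C_1}(\beta^*)+t\}$ and $\alpha\le1/2$, the theorem follows.

For the corollary, note that
\begin{equation}\label{theta}
\theta_k=\sigma n^{-\alpha}h(k)^{\alpha-1/2}\sqrt{h(k)/k},\qquad a^*=\sigma n^{-\alpha}M^{\alpha-1/2}\sqrt L .
\end{equation}
Suppose that $k=k_{C_1}(\beta^*)$ had $h(k)>s+t$. Then $k\ge1$, so $h(k)\ge M/2$. By \eqref{hfact} and \eqref{theta}, $\theta_k\le2a^*$. Hence $|\beta^*|_{(k)}<2C_1a^*$, contrary to assumption. Therefore $m_{C_1}(\beta^*)+t\le2(s+t)$, and Theorems~\ref{thm:level} and~\ref{thm:main} apply. \qed

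\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:nec}}

By scaling we may take $\sigma=3$. Given a base vector $\beta^0$, let $P_\delta$ be the law of $(y,x)$ under which $y-x^\T\beta^0$ has conditional distribution $Q_{x^\T\delta}$. By Lemma~\ref{l:noise}, $P_\delta$ satisfies \eqref{model} with $\beta^*=\beta^0+\delta$.

For $m\le n$ put $r(m)=\{m/(100\Lambda n)\}^\alpha$. Let $\mathcal D$ be a finite set of vectors of norm at most $r(m)$. The laws $P_\delta^{\otimes n}$, $\delta\in\mathcal D$, all have Kullback--Leibler divergence at most $m/100$ from one reference law. By Fano's inequality, any rule for identifying $\delta$ has average error probability at least
\begin{equation}\label{fano}
1-\frac{m/100+\log2}{\log|\mathcal D|}.
\end{equation}
We give three constructions. Each forces an error of at least $r(m)/4$ with probability greater than $e^{-t}$ at some point of $\Omega(\beta^\circ)$.

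\medskip\noindent\emph{(a) $m=t$.} This is the two-point argument familiar from mean estimation \cite{DLLO}. Let $\beta^0=\beta^\circ$. Compare $\delta=0$ with the perturbation that increases the magnitude of one nonzero coordinate by $r(t)$. Using the same covariates, the two samples can be coupled to agree with probability at least $\{1-t/(100n)\}^n\ge e^{-t/50}$. Under one of the two laws, the error is therefore at least $r(t)/2$ with probability at least $e^{-t/50}/2>e^{-t}$.

\medskip\noindent\emph{(b) $m=s$, provided $s\ge14$.} By the Varshamov--Gilbert bound there are at least $e^{s/8}$ subsets of the support of $\beta^\circ$ whose pairwise symmetric differences have size at least $s/4$. Let $\beta^0=\beta^\circ$. For each subset, increase the magnitudes of its coordinates by $r(s)/\sqrt s$. These perturbations have norm at most $r(s)$ and are $r(s)/2$-separated. The bound \eqref{fano} is at least $1/2$.

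\medskip\noindent\emph{(c) $m=h(k)$, provided $|\beta^\circ|_{(k)}<c\theta_k$ and $d\ge\max(2s,1000k)$.} Obtain $\beta^0$ by deleting the $k$ smallest nonzero entries of $\beta^\circ$. Outside the support of $\beta^\circ$ choose $k$ disjoint blocks of $B=\lfloor d/(2k)\rfloor$ coordinates. A word in $[B]^k$ selects one coordinate in each block. Let $\delta$ equal $r(m)/\sqrt k$ on these coordinates and zero elsewhere. If $c\le(100\Lambda)^{-\alpha}/3$, then $r(m)/\sqrt k\ge c\theta_k$. Each deleted entry is thus replaced by a larger one, and $\beta^0+\delta\in\Omega(\beta^\circ)$.

A Hamming ball of radius $k/2$ contains at most $2^kB^{k/2}$ words. A maximal packing therefore gives an $r(m)$-separated set $\mathcal D$ with
\[
\log|\mathcal D|\ge\frac k2\log\frac B4\ge\frac k2\log\frac d{9k}\ge\frac{h(k)}4 .
\]
Since $h(k)\ge7.9$, the bound \eqref{fano} is again at least $1/2$. Distinct words give distinct supports, so the case $k=1$ proves the assertion on variable selection.

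\medskip
Finally let $k=k_c(\beta^\circ)$. If (b) is unavailable, then $s\le14t$. If (c) is unavailable, then $k=0$, or $d<2s$, or $d<1000k$; in each case $h(k)\le8s$. The largest available $m$ thus satisfies $s+h(k)+t\le127m$. Taking $c$ small enough proves the theorem.

For the corollary, let $k\in[s]$ be the smallest integer with $h(k)\ge\min\{HM,h(s)\}$. Then $h(k)\le h(k-1)+h(1)\le2HM$ and $h(k)/k\ge L$. By \eqref{theta}, $\theta_k\ge(2H)^{-1/2}a^*$. Hence $a<c\theta_k$ and $k_c(\beta^\circ)\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

\emph{Step 1: the pilot has error $O(\sigma)$.} Let $\Delta=\check\beta-\beta^*$ and $\zeta=2\chi-1$. For every real $z$,
\[
|\varepsilon-z|-|\varepsilon|\ge\zeta|z|-16\sigma .
\]
We have $\E(\zeta\mid x)\ge3/4$, and \eqref{trunc} gives $\E|u^\T x|\ge7\rho/(8b)$ for unit $u$. Hence $\E\zeta|u^\T x|\ge\rho/(2b)$. Apply Lemma~\ref{l:unif} with $f(z)=|z|$ and use homogeneity. Except with probability $e^{-n/C_0}\le e^{-\bar t}$,
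\[
\avg\big(|\varepsilon_i-x_i^\T\Delta|-|\varepsilon_i|\big)\ge\frac{\rho}{2b}\|\Delta\|_2-\frac\rho{4b}\Big(\|\Delta\|_2+\frac{\|\Delta\|_1}{\sqrt{D_0}}\Big)-16\sigma .
\]
By optimality of $\check\beta$, the left side is at most $\lambda_0(2\sqrt s\|\Delta\|_2-\|\Delta\|_1)$. The $\ell_1$-terms cancel. The sample size condition gives $D_0\ge16s$, and so $\|\Delta\|_2\le128b\sigma/\rho$.

\medskip\noindent\emph{Step 2: some candidate is accurate.} Condition on the first sample, and suppose that the bound of Step 1 holds. For a new observation put $Z=y-x^\T\check\beta$ and $\pi=\PP(|Z|>\sigma/n)$.

Suppose first that $\pi<8\bar t/n$. Let $u=\Delta/\|\Delta\|_2$, so that $\E(Zx^\T u)=-u^\T\Sigma\Delta$. Split this expectation according to whether $|Z|\le\sigma/n$. H\"older's inequality and \eqref{mom} give
\[
\rho\|\Delta\|_2\le2K\sigma/n+2K\sigma\pi^\alpha+7K^2\sqrt\pi\,\|\Delta\|_2 .
\]
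For $n\ge Ct$ the last term can be absorbed. Thus $\|\Delta\|_2\le C\sigma(t/n)^\alpha$, and the pilot itself is accurate.

Suppose next that $\pi\ge8\bar t/n$. Chernoff's bound gives $\hat Q>\sigma/n$, except with probability $e^{-\bar t}$. Since $\E|Z|\le C\sigma$,
\[
\PP(\hat Q>n^2\sigma)\le\binom n{\bar t}\Big(\frac C{n^2}\Big)^{\bar t}\le e^{-\bar t}.
\]
Outside these two events, $[\hat Q/n^2,2n^2\hat Q]$ contains $[\sigma,2n\sigma]$, and hence $[\tau_m,2\tau_m]$ for all $m\in[1,n]$. Let $m^*$ be the smallest power of two with $m^*\ge m_{C_1}(\beta^*)+\bar t$. Fix powers of two $\tau,\tau'$ that calibrate level $m^*$. They are nonrandom, so Theorem~\ref{thm:level} applies to the corresponding estimator, with unconditional failure probability at most $e^{-\bar t}$. This estimator belongs to $\mathcal C$.

In either case, the candidate $\beta^\dagger$ closest to $\beta^*$ satisfies
\[
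r^\dagger:=\|\beta^\dagger-\beta^*\|_2\le C\sigma\big[\{m_{C_1}(\beta^*)+t\}/n\big]^\alpha .
\]

\medskip\noindent\emph{Step 3: the tournament.} Condition on the first two samples. We have $|\mathcal C|\le C\log^3n$, so $V\le C(t+\log\log n)$. By the sample size condition, the block size $n_0=\lfloor n/V\rfloor$ exceeds any prescribed constant. Write a candidate as $\beta'=\beta^\dagger+\varrho u$ with $\|u\|_2=1$ and $\varrho>0$. Let $\hat\E$ denote the average over one block. The mean squared residual of $\beta'$ exceeds that of $\beta^\dagger$ by
\[
\varrho^2\,\hat\E(x^\T u)^2-2\varrho U,\qquad U=\hat\E\big[\{\varepsilon+x^\T(\beta^*-\beta^\dagger)\}x^\T u\big].
\]
By Chebyshev's inequality, $\hat\E(x^\T u)^2\ge\rho/2$ with probability at least $7/8$. For independent centred variables, $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$ \cite{vBE}. Therefore
\[
\E|U|\le4K\sigma n_0^{-\alpha}+4K^2r^\dagger ,
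\]
and $|U|$ is at most eight times this bound with probability at least $7/8$. Consequently, if
\[
\varrho>R_0:=128\big(K\sigma n_0^{-\alpha}+K^2r^\dagger\big)/\rho,
\]
then $\beta'$ is strictly worse than $\beta^\dagger$ on each block with probability at least $3/4$. By Hoeffding's inequality it beats $\beta^\dagger$ with probability at most $e^{-V/8}$. A union bound over $\mathcal C$ gives $R(\beta^\dagger)\le R_0$, except with probability $e^{-\bar t}$.

Since $V$ is odd, one of $\hat\beta^{\rm ad}$ and $\beta^\dagger$ beats the other. Hence
\[
\|\hat\beta^{\rm ad}-\beta^\dagger\|_2\le\max\{R(\hat\beta^{\rm ad}),R(\beta^\dagger)\}\le R_0 ,
\]
which gives the stated bound. The total failure probability is at most $5e^{-\bar t}\le e^{-t}$. \qed

\end{document}
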